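\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ireg}{I_{\mathrm{reg}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Margins for Families of Separating Hyperplanes\\ and the Logarithmic Price of Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
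We determine how close the hyperplanes carrying the level sets of a quasi-monotone functional can come to a point on another level. For a $1$-Lipschitz functional with convex level sets on any convex set of diameter at most one, closed separating hyperplanes exist at almost every level. On either side of a given point, the levels whose hyperplane passes within distance $\delta\le1$ have measure at most $\delta\log(e/\delta)$, and this bound is attained on a triangle. For every weaker concave modulus of continuity closed hyperplanes can fail to exist, while under a cone decomposition we find the worst-case order of the bound. As a consequence, every total variation Lipschitz property with convex level sets on a dominated convex model is elicitable, and empirical risk minimization with a suitable score estimates it at the rate $n^{-1/2}\log n$. Finally, we construct one such property for which no strictly consistent score gives a better rate uniformly over the model, although another estimator achieves $n^{-1/2}$.
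\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B$ be a convex subset of a real normed space $E$, and let $\G:B\to\R$ be a non-constant continuous functional whose level sets are convex. We write $I$ for the interior of the interval $\G(B)$. Building on \cite{Lambert,SPWZ}, Steinwart \cite{St15} showed that if $B$ is sufficiently rich and $\G$ is locally non-constant, then for every $r\in I$ there is a continuous affine functional $a_r$, unique after normalization, such that
\begin{equation}\label{sign}
 \sign a_r(x)=\sign\bigl(\G(x)-r\bigr),\qquad x\in B.
\end{equation}
We investigate how far this result can be improved when a modulus of continuity of $\G$ is known:
\begin{enumerate}
\item For which moduli can the assumptions on $B$ be dropped?
\item How small can the margin $|a_r(x)|$, that is, the distance of $x$ to the hyperplane $\{a_r=0\}$, be when $r$ is far from $\G(x)$?
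\end{enumerate}
If $\G$ is $1$-Lipschitz, then $x$ has distance at least $|\G(x)-r|$ from the level set $\{\G=r\}$, and one might expect a similar bound for the margin. However, the hyperplane continues outside $B$. For example, the partial derivatives of $\G(u,v)=\delta\log(u/v)$ on $[\delta,1]^2$ are bounded by one, and its image has length $2\delta\log(1/\delta)$, yet all its level lines pass through the origin and thus within distance $O(\delta)$ of the corner $(\delta,\delta)$. We show that this logarithmic loss is the worst that can happen for Lipschitz functionals on bounded convex sets, in any dimension.

Both questions matter for property elicitation. Let $\cP$ be a convex set of probability measures on $\Omega$ and $\G:\cP\to\R$ be a map, called a property. A \emph{scoring function} is a map $S:\G(\cP)\times\Omega\to\R$ such that $S(r,\cdot)$ is $P$-integrable for all $r$ and all $P\in\cP$. We write $\bar S(r,P):=\E_PS(r,\cdot)$. It is \emph{strictly consistent} if $\G(P)$ is the unique minimizer of $\bar S(\cdot,P)$ for all $P\in\cP$, and $\G$ is \emph{elicitable} if such an $S$ exists. Elicitable properties have convex level sets \cite{Osband,Gneiting}. Conversely, Osband's principle builds a scoring function by integrating $-a_r$ over $r$. The excess score $\bar S(r,P)-\bar S(\G(P),P)$ is then the integral of the margins between $\G(P)$ and $r$. The margins therefore govern the accuracy of empirical risk minimization (ERM), which estimates $\G(P)$ by minimizing $\bar S(\cdot,P_n)$ for the empirical measure $P_n$ of $n$ independent observations.

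For total variation Lipschitz properties with convex level sets on dominated convex models, our answers have three consequences. First, all such properties are elicitable, and no weaker modulus of continuity guarantees this. Second, the best excess score at distance $\e$ that can be guaranteed with a uniformly Lipschitz scoring function is of order $\e^2/\log(1/\e)$, and we compute the optimal bound exactly. Third, the worst-case error of ERM with the best strictly consistent scoring function is of order $n^{-1/2}\log n$. The lower bound holds for a single property that can be estimated at the rate $n^{-1/2}$ by other means, and it needs no regularity of the scoring function.

Let us relate this to earlier work. That convex level sets suffice for elicitability was shown for continuous, locally non-constant properties on finite $\Omega$ in \cite{LPS,Lambert}, and on sets of all bounded densities in \cite{SPWZ}. The geometric part was developed for general sets with a cone decomposition in \cite{St15}. Lower bounds on the excess score are known as self-calibration \cite{St07}. For general mixture-continuous properties, self-calibration was established in a qualitative form in \cite[Section 2.2]{FiZi}, and we are not aware of a bound that depends only on a modulus of continuity. Our construction of the hyperplanes starts by separating $\{\G\le r\}$ from $\{\G\ge r+h\}$. Tests between these two sets underlie the near-minimax estimators of \cite{DoLi,JuNe}, which are not required to minimize a strictly consistent score. Our examples exploit the instability of ratios with a small denominator, which is familiar from \cite{Fieller}. A related boundary effect prevents Lipschitz quasi-convex functions from having Lipschitz quasi-convex extensions, see \cite{DeVe}.

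Section \ref{sec:exist} answers the first question, Section \ref{sec:margin} answers the second, and Section \ref{sec:score} contains the results on scoring functions and ERM. Auxiliary facts on separation are collected in Section \ref{sec:aux}, and Sections \ref{sec:p1} to \ref{sec:p3} contain the proofs.

\section{Existence of the Separating Hyperplanes}\label{sec:exist}

In this section we show that Lipschitz continuity is exactly the modulus at which closed separating hyperplanes exist without assumptions on $B$.

We first need some notation. We write $F:=\spann(B-B)$, denote the Lebesgue measure by $\lambda$, and use natural logarithms. All affine functionals are defined on the affine hull $\aff B$, and $\norm a$ is the Lipschitz constant of such a functional, that is, the norm of its linear part on $F$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The set $B$ is always convex and $\G$ is always non-constant. The following assumptions are imposed only where stated.

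\begin{description}
\item[B1 (Boundedness).] The diameter of $B$ is at most $1$.
\item[B2 (Long chords).] There is a $\kappa\ge1$ such that $\kappa(B-B)$ contains the closed unit ball of $F$.
\item[G1 (Convex level sets).] The map $\G$ is continuous and has convex level sets.
\item[G2 (Locally non-constant).] For all $r\in I$, the set $\{\G=r\}$ is contained both in the closure of $\{\G<r\}$ and in the closure of $\{\G>r\}$.
\item[G3 (Modulus $\omega$).] We have $|\G(x)-\G(y)|\le\omega(\norm{x-y})$ for all $x,y\in B$.
\item[G3* (Lipschitz continuity).] We have $|\G(x)-\G(y)|\le\norm{x-y}$ for all $x,y\in B$.
\end{description}

Assumption \textbf{B2} is the form in which we use the cone decomposition of \cite{St15}. There it is assumed that $B\subset\{\varphi'=1\}$ for some $\varphi'\in E'$, and that every $z\in\spann B$ equals $z^+-z^-$ with $z^\pm\in\cone B$ and $\norm{z^+}+\norm{z^-}\le K\norm z$. For $z\in F$ this gives $\varphi'(z^+)=\varphi'(z^-)\le K\norm{\varphi'}\norm z/2$, and \textbf{B2} follows.

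Our main examples come from statistics. By a \emph{model} we mean a convex set $\cP$ of probability measures that have densities with respect to a fixed probability measure $\mu$. We view $\cP$ as a subset of $E=L_1(\mu)$ with the total variation norm $\frac12\norm\cdot_1$. Every model satisfies \textbf{B1}, and the set of all densities, or of all bounded densities, satisfies \textbf{B2} with $\kappa=1$. Smoothness constraints, on the other hand, typically destroy \textbf{B2}.

Since we do not always assume \textbf{G2}, we use the following notion of separation.

\begin{definition}
Let $r\in I$. An affine functional $a$ is a separator at level $r$ if
\[
 \{\G>r\}=\{a>0\}\cap B\qquad\text{and}\qquad\{\G<r\}\subset\{a<0\}.
\]
The level $r$ is regular if it has a continuous separator. The set of regular levels is denoted by $\Ireg$.
\end{definition}

Under \textbf{G1}, separators are unique up to a positive factor, see Lemma \ref{unique}. For $r\in\Ireg$ we denote the one of norm $1$ by $a_r$. If \textbf{G2} holds as well, then $a_r$ vanishes on $\{\G=r\}$ by continuity, and we recover \eqref{sign}.

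\begin{theorem}\label{exist}
Let \textbf{G1} be satisfied.
\begin{enumerate}
\item If $\G$ is Lipschitz continuous, then $\lambda(I\setminus\Ireg)=0$. If \textbf{G2} also holds, then $I\setminus\Ireg$ is a $G_\delta$-set.
\item If \textbf{B1}, \textbf{B2}, and \textbf{G3} hold, then $\Ireg=I$.
\end{enumerate}
\end{theorem}

Part \emph{ii)} is a variant of \cite[Theorem 2.4]{St15} for uniformly continuous functionals, and we include it for later use. Part \emph{i)} requires nothing of $B$ but convexity. The next result shows that its exceptional set cannot be reduced.

\begin{theorem}\label{exceptional}
For every bounded $G_\delta$-set $N\subset\R$ with $\lambda(N)=0$ there are a model on a countable set and a Lipschitz continuous property on it that satisfies \textbf{G1}, \textbf{G2}, and $I\setminus\Ireg=N$.
\end{theorem}

Nor can Lipschitz continuity be weakened. This is seen by adapting the classical example of a continuous affine function on a Hilbert cube that has no continuous affine extension, see e.g.\ \cite{Phelps}.

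\begin{proposition}\label{nolevel}
Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ for $t\to0$. Then there are a model on $[0,1]$, with Lebesgue densities between $1/2$ and $3/2$, and an affine property on it that satisfies \textbf{G1}, \textbf{G2}, \textbf{G3}, and $\Ireg=\emptyset$.
\end{proposition}

\section{Margins of the Separating Hyperplanes}\label{sec:margin}

We now turn to the second question. We measure the set of levels whose hyperplanes come close to a given point by
\[
 m_\G(\delta):=\sup_{x\in B}\ \max_{\pm}\ \lambda\bigl(\{r\in\Ireg:\ \pm(r-\G(x))>0,\ |a_r(x)|\le\delta\}\bigr),\qquad\delta>0.
\]
These sets are measurable by Lemma \ref{measurable}. If $B$ is bounded and the assumptions of \cite[Theorem 2.4]{St15} hold, then $|a_r(x)|$ agrees with the distance of $x$ to $\spann\{\G=r\}$, which is studied in \cite[Section 4]{St15}, up to a factor of at most $1+\norm{\varphi'}\sup_{y\in B}\norm y$.

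\begin{theorem}\label{margin-lip}
Let \textbf{B1}, \textbf{G1}, and \textbf{G3*} be satisfied. Then
\[
 m_\G(\delta)\le\delta\log(e/\delta),\qquad\delta\in(0,1].
\]
\end{theorem}

For other moduli, Proposition \ref{nolevel} shows that an assumption on $B$ is needed. Under \textbf{B2} the answer is given by
\[
 \omega^*(\delta):=\min_{\delta\le t\le1}\ \omega(t)\,\frac{\log(e/\delta)}{\log(et/\delta)},\qquad\delta\in(0,1].
\]
For $\omega(t)=t^\alpha$ with $\alpha\in(0,1]$, the inequality $s^\alpha\ge\alpha\log(es)$, $s\ge1$, shows that
\begin{equation}\label{holder}
 \alpha\,\delta^\alpha\log(e/\delta)\le\omega^*(\delta)\le\delta^\alpha\log(e/\delta).
\end{equation}

\begin{theorem}\label{margin-mod}
Let \textbf{B1}, \textbf{B2}, \textbf{G1}, and \textbf{G3} be satisfied. Then
\[
 m_\G(\delta)\le18\kappa\,\omega^*(\delta),\qquad\delta\in(0,1].
\]
\end{theorem}

Both bounds are already sharp on the triangle $T$ of all distributions on three points.

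\begin{theorem}\label{margin-lower}
Among the properties on $T$ that satisfy \textbf{G1} and \textbf{G2} there is
\begin{enumerate}
\item for every $\delta\in(0,1]$, one with \textbf{G3*} and $m_\G(\delta)=\delta\log(e/\delta)$;
\item for every modulus $\omega$ and $\delta\in(0,1]$, one with \textbf{G3} and $m_\G(\delta)=\omega^*(\delta)/3$;
\item one with \textbf{G3*} and $\limsup_{\delta\to0}m_\G(\delta)/(\delta\log(e/\delta))=1$.
\end{enumerate}
\end{theorem}

These examples satisfy every assumption made in \cite{St15}. By \eqref{holder}, a quantitative version of the separation theorem of \cite{St15} that holds uniformly over a H\"older class must therefore lose a logarithm. Theorem \ref{margin-mod} shows that, for fixed $\kappa$, the loss is of no larger order in infinite dimensions.

\section{Scoring Functions and Empirical Risk Minimization}\label{sec:score}

In this section $B=\cP$ is a model. Since positive multiples of a strictly consistent scoring function are strictly consistent, bounds on the excess score require a normalization. We call $S$ \emph{normalized} if $r\mapsto S(r,y)-S(r,y')$ is $1$-Lipschitz for all $y,y'\in\Omega$. If $S$ is also strictly consistent, then $S(r,\cdot)-S(s,\cdot)$ takes both signs for $r\ne s$, and hence every $S(\cdot,y)$ is $1$-Lipschitz. Conversely, if every $S(\cdot,y)$ is $1$-Lipschitz, then $S/2$ is normalized.

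We define $\psi:[0,1]\to[0,1/2]$ by $\psi(0):=0$ and
\[
 \psi(\e):=\delta\e-\delta^2/2,\qquad\text{where $\delta\in(0,1]$ solves }\ \delta\log(e/\delta)=\e.
\]
Note that $\psi(\e)\sim\e^2/\log(1/\e)$ for $\e\to0$. The following theorem identifies $\psi$ as the optimal self-calibration function for Lipschitz properties and normalized scores.

\begin{theorem}\label{calibration}
Let $\G$ be a property on a model $\cP$ that satisfies \textbf{G1} and \textbf{G3*}. Then there is a normalized, strictly consistent scoring function $S$ with
\begin{equation}\label{cal}
 \bar S(r,P)-\bar S(\G(P),P)\ge\psi\bigl(|r-\G(P)|\bigr),\qquad P\in\cP,\ r\in\G(\cP).
\end{equation}
Conversely, for every $\e\in(0,1]$ there are such a property on $T$, a $P\in T$, and an $r\in\G(T)$ with $|r-\G(P)|=\e$ for which the left-hand side of \eqref{cal} is at most $\psi(\e)$ for every normalized, strictly consistent $S$.
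\end{theorem}

Together with the example of Proposition \ref{nolevel}, this determines when convex level sets suffice for elicitability on all models.

\begin{corollary}\label{elicit}
For a modulus $\omega$ the following statements are equivalent:
\begin{enumerate}
\item On every model, every property satisfying \textbf{G1} and \textbf{G3} is elicitable.
\item We have $\sup_{t>0}\omega(t)/t<\infty$.
\end{enumerate}
\end{corollary}

Let us now consider ERM. A normalized, strictly consistent $S$ extends continuously to $r\in\overline I$, which is compact under \textbf{G3}. We write $\hat r_n$ for any measurable choice of a minimizer of $\bar S(\cdot,P_n)$ over $\overline I$.

\begin{theorem}\label{erm-upper}
There is a universal constant $C$ with the following property. Let $\G$ be a property on a model $\cP$ that satisfies \textbf{G1}. Then, in each of the two cases below, there is a normalized, strictly consistent scoring function such that for all $n\ge1$
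\[
 \sup_{P\in\cP}\E_{P^n}|\hat r_n-\G(P)|\le
 \begin{cases}
 C\,n^{-1/2}\log(en)&\text{if \textbf{G3*} holds,}\\
 C\kappa\,\omega^*(n^{-1/2})&\text{if \textbf{B2} and \textbf{G3} hold.}
 \end{cases}
\]
\end{theorem}

One may hope to remove the logarithm by a better, possibly non-normalized or even discontinuous, scoring function. Our main lower bound shows that this is impossible. To state it, let $\mathcal E_n(P,\e)$ be the set of samples in $\Omega^n$ such that, for \emph{every} strictly consistent $S$, the function $\bar S(\cdot,P_n)$ has no minimizer $r$ with $|r-\G(P)|<\e$.

\begin{theorem}\label{erm-lower}
There are a model $\cP$ on a countable set, a property $\G$ on $\cP$ satisfying \textbf{G1}, \textbf{G2}, and \textbf{G3*}, and a $c>0$ such that:
\begin{enumerate}
\item For every sufficiently large $n$ there is a $P\in\cP$ with
\[
 P^n\bigl(\mathcal E_n(P,\,c\,n^{-1/2}\log n)\bigr)\ge1/5.
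\]
\item There are estimators $\tilde r_n$ with $\sup_{P\in\cP}\E_{P^n}|\tilde r_n-\G(P)|\le n^{-1/2}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

The event in \emph{i)} is the same for all scoring functions, so it does not help to select $S$ after seeing the data. The distribution $P$ depends on $n$, that is, the theorem concerns rates that are uniform over the model. It makes no claim about regularized ERM, whose objective need not be strictly consistent.

Our last result shows that the phenomenon also occurs under the assumptions of \cite{St15}, and that the second bound of Theorem \ref{erm-upper} has the right order for every modulus. Here we use $T_0:=\{P\in T:P(\{y\})\ge1/6\text{ for all }y\}$, which satisfies \textbf{B2} with $\kappa=2$.

\begin{theorem}\label{erm-three}
There are universal constants $c>0$ and $n_0$ such that:
\begin{enumerate}
\item For every modulus $\omega$ and every $n\ge n_0$ there are a property on $T_0$ satisfying \textbf{G1}, \textbf{G2}, and \textbf{G3}, and a $P\in T_0$ with $P^n(\mathcal E_n(P,c\,\omega^*(n^{-1/2})))\ge1/5$.
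\item For $\omega(t)=t$, one property serves in i) for infinitely many $n$.
\end{enumerate}
\end{theorem}

For comparison, let $\Pi P_n$ be a nearest point to $P_n$ in $T_0$. Since $\norm{\Pi P_n-P}\le2\norm{P_n-P}$ and $\E\norm{P_n-P}\le n^{-1/2}$, Jensen's inequality shows that $\G(\Pi P_n)$ has expected error at most $2\omega(n^{-1/2})$. By \eqref{holder}, ERM thus loses a factor of order $\log n$ in the worst case for every H\"older exponent.

\section{Separators of Quasi-Monotone Functionals}\label{sec:aux}

Throughout this section \textbf{G1} is assumed. By \cite[Lemmas 5.1 and 5.2]{St15}, $\G$ is then quasi-monotone: it is monotone on every segment, and its sublevel and superlevel sets are convex. For $p,q\in B$ and $\G(p)<r<\G(q)$ we define
\[
 \theta_{p,q}(r):=\max\bigl\{t\in[0,1]:\G(p+t(q-p))\le r\bigr\}.
\]
This function is increasing with values in $(0,1)$, and $\G$ equals $r$ at $p+\theta_{p,q}(r)(q-p)$. Every separator at level $r$ vanishes at this point, since it is non-positive there and positive on the rest of the segment towards $q$.

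\begin{lemma}\label{unique}
Let $r\in I$, and let $a$ be a non-constant affine functional with $a\le0$ on $\{\G\le r\}$ and $a\ge0$ on $\{\G>r\}$. Then $a$ is a separator at level $r$. Moreover, any two separators at level $r$ are positive multiples of each other.
\end{lemma}

\begin{proof}
Suppose that $a(y)>0$ for some $y\in B$, and let $\G(p)<r$. Then $\G<r$, and hence $a\le0$, on an initial part of the segment $[p,y]$. This forces $a(p)<0$. In the same way, if $a$ is negative somewhere on $B$, then it is positive on $\{\G>r\}$. One of these two premises holds since $a$ is non-constant, and each of the two conclusions implies the other premise. Thus $a$ is a separator.

Now let $a$ and $b$ be separators. We fix $p,q$ with $\G(p)<r<\G(q)$ and rescale $b$ such that $a(q)=b(q)$. If $\G(y)\le r$, then both functionals vanish at the last point of $[y,q]$ that belongs to $\{\G\le r\}$. This point differs from $q$, so $a(y)=b(y)$. For arbitrary $y\in B$ they consequently agree on an initial part of $[p,y]$, and hence at $y$.
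\end{proof}

The next lemma provides the measurability we need. It requires no separability of $E$.

\begin{lemma}\label{measurable}
The set $\Ireg$ is Borel, and $r\mapsto a_r(x)$ is Borel measurable on it for all $x\in\aff B$. If \textbf{G2} holds, then $\Ireg$ is an $F_\sigma$-set.
\end{lemma}

\begin{proof}
It suffices to work in a compact interval $J\subset(\G(p),\G(q))$ for some $p,q\in B$. For $r\in J\cap\Ireg$ we put $b_r:=a_r/(a_r(q)-a_r(p))$, and for $K>0$ we put $J_K:=\{r\in J\cap\Ireg:\norm{b_r}\le K\}$. Let $r_k\in J_K$ converge to $r$. Since $b_{r_k}(q)\in(0,1)$, Tychonoff's theorem gives a pointwise cluster point $b$ of $(b_{r_k})$. It is affine with $\norm b\le K$ and $b(q)-b(p)=1$. Furthermore, $b\le0$ on $\{\G<r\}$ and $b\ge0$ on $\{\G>r\}$. If $(r_k)$ is decreasing, or if \textbf{G2} holds, we also have $b\le0$ on $\{\G=r\}$. Lemma \ref{unique} then yields $r\in J_K$ and $b=b_r$.

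Under \textbf{G2} the sets $J_K$ are thus closed. In general, $J_K$ and $\{r\in J_K:b_r(x)\le t\}$, $t\in\R$, are closed under decreasing limits. Such a set is Borel, since it differs from its closure only by left endpoints of complementary intervals of the closure. Hence $\norm{b_r}$, $b_r(x)$, and $a_r(x)=b_r(x)/\norm{b_r}$ are Borel functions of $r$.
\end{proof}

Finally, we obtain separators as limits of functionals that separate with a gap.

\begin{lemma}\label{gap}
Let $\G$ be uniformly continuous and $\G(p)<r<\G(q)$. For $0<h<\G(q)-r$, let $\rho_h>0$ be the distance between $\{\G\le r\}$ and $\{\G\ge r+h\}$. Then there is an affine $c_h$ with
\[
 \norm{c_h}=1,\qquad c_h\le0\ \text{ on }\{\G\le r\},\qquad c_h\ge\rho_h\ \text{ on }\{\G\ge r+h\}.
\]
If $\sigma:=\liminf_{h\to0}(c_h(q)-c_h(p))>0$, then $r$ is regular and $a_r(q)-a_r(p)\ge\sigma$.
\end{lemma}

\begin{proof}
The convex set $\{\G\ge r+h\}-\{\G\le r\}\subset F$ misses the open ball of radius $\rho_h$ around $0$. By the Hahn-Banach theorem, some linear functional of norm one on $F$ is at least $\rho_h$ on this set. We take it as the linear part of $c_h$ and choose the constant such that the supremum of $c_h$ over $\{\G\le r\}$ is $0$.

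Every $c_h$ has a zero on $[p,q]$, so there is a pointwise cluster point $c$ for $h\to0$. It is affine with $\norm c\le1$ and $c(q)-c(p)\ge\sigma$, and it satisfies the sign conditions of Lemma \ref{unique}. If $\sigma>0$, it is therefore a separator, and $a_r=c/\norm c$.
\end{proof}

\section{Proofs for Section \ref{sec:exist}}\label{sec:p1}

The following inequality is the source of all our positive results on Lipschitz functionals.

\begin{proposition}\label{key}
Let \textbf{G1} and \textbf{G3*} be satisfied, and let $\theta:=\theta_{p,q}$ have a finite derivative at $r\in(\G(p),\G(q))$. Then $r$ is regular and
\[
 \theta'(r)\,\bigl(a_r(q)-a_r(p)\bigr)\ge1.
\]
\end{proposition}

\begin{proof}
In Lemma \ref{gap} we have $\rho_h\ge h$. Evaluating $c_h$ at the points of $[p,q]$ with parameters $\theta(r)$ and $\theta(r+h)$ gives
\[
 \bigl(\theta(r+h)-\theta(r)\bigr)\bigl(c_h(q)-c_h(p)\bigr)\ge h.
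\]
The second factor is at most $\norm{q-p}$. Hence $\theta'(r)>0$ and $\sigma\ge1/\theta'(r)$, and Lemma \ref{gap} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\emph{i).} After rescaling $\G$ we may assume \textbf{G3*}. Countably many intervals $(\G(p),\G(q))$ cover $I$, and monotone functions are differentiable almost everywhere. The assertions thus follow from Proposition \ref{key} and Lemma \ref{measurable}.

\emph{ii).} By \textbf{B2}, every affine $a$ with $\norm a=1$ satisfies
\begin{equation}\label{width}
 \sup_{y,z\in B}\bigl(a(y)-a(z)\bigr)\ge1/\kappa.
\end{equation}
Let $\G(p)<r<\G(q)$, and pick $\eta\in(0,1)$ with $\omega(\eta)<\min\{r-\G(p),\G(q)-r\}$. For small $h$ and all $y,z\in B$ we have $\G((1-\eta)p+\eta y)\le r$ and $\G((1-\eta)q+\eta z)\ge r+h$. Applying $c_h$ to these two points yields
\[
 (1-\eta)\bigl(c_h(q)-c_h(p)\bigr)\ge\eta\bigl(c_h(y)-c_h(z)\bigr).
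\]
By \eqref{width}, Lemma \ref{gap} applies with $\sigma\ge\eta/\kappa$.
\end{proof}

Theorems \ref{exceptional} and \ref{erm-lower} rest on the same construction. Let $f_k:\R\to[0,\infty)$, $k\ge1$, be Lipschitz functions vanishing outside $(0,1/4)$, let $g:=1+\sum_kf_k$, and let $\delta_k>0$. We assume that
\begin{equation}\label{conditions}
 \sum_k\int f_k\,d\lambda<\frac14,\qquad\sum_k\delta_k\norm{f_k}_\infty<\infty,\qquad\sum_k\delta_k|f_k'|\le g\quad\text{a.e.}
\end{equation}
We put $G(r):=2\int_0^rg\,d\lambda$ and, for $x=(x_k)_{k\ge0}\in X:=\R\times\prod_{k\ge1}[-\delta_k,\delta_k]$,
\[
 W_r(x):=x_0-G(r)+\sum_{k\ge1}f_k(r)x_k.
\]
The same formula is used for all finitely supported sequences. For a probability measure $P$ on $\Omega:=\N_0\times\{-1,1\}$ we write $x_k(P):=P(\{(k,1)\})-P(\{(k,-1)\})$, and we consider the model
\begin{equation}\label{model}
 \cP:=\bigl\{P:\ |x_0(P)|<1,\ |x_k(P)|\le\delta_k\text{ for all }k\ge1\bigr\}.
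\end{equation}

\begin{lemma}\label{construction}
For every $x\in X$ the function $r\mapsto W_r(x)$ has a unique zero $\gamma(x)$, and
\begin{equation}\label{gamma-lip}
 |\gamma(x)-\gamma(x')|\le\norm{x-x'}_\infty,\qquad x,x'\in X.
\end{equation}
The property $\G(P):=\gamma(x(P))$ on \eqref{model} is $2$-Lipschitz and satisfies \textbf{G1} and \textbf{G2}. Its image is $I=G^{-1}((-1,1))\supset[0,1/4]$, and
\begin{equation}\label{W-sign}
 \sign W_r(x(P))=\sign(\G(P)-r),\qquad P\in\cP,\ r\in I.
\end{equation}
Finally, $r\in I$ is regular if and only if $\sup_kf_k(r)<\infty$.
\end{lemma}

\begin{proof}
By \eqref{conditions}, $r\mapsto W_r(x)$ is continuous and
\begin{equation}\label{decrease}
 W_r(x)-W_s(x)\ge\int_r^sg\,d\lambda\ge s-r,\qquad r<s.
\end{equation}
This gives the unique zero and \eqref{W-sign}.

To prove \eqref{gamma-lip}, we first assume that $x_k=x_k'$ for all $k>K$. The function $g_K:=1+\sum_{k\le K}f_k$ is bounded and Lipschitz, and $1\le g_K\le g$. For $r:=\gamma(x)$ and $r':=\gamma(x')$, inequality \eqref{decrease} yields
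\[
 \Bigl|\int_r^{r'}g_K\,d\lambda\Bigr|\le|W_r(x')|=|W_r(x')-W_r(x)|\le g_K(r)\norm{x-x'}_\infty.
\]
This first shows $|r-r'|\le\norm{g_K}_\infty\norm{x-x'}_\infty$. Using the Lipschitz continuity of $g_K$, it then shows $|r-r'|\le\norm{x-x'}_\infty+C_K\norm{x-x'}_\infty^2$, where $C_K$ depends only on $g_K$. Subdividing the segment $[x,x']$ into more and more parts removes the quadratic term. In the general case we replace the coordinates $k>K$ of $x'$ by those of $x$. By \eqref{decrease} this changes $\gamma(x')$ by at most $2\sum_{k>K}\delta_k\norm{f_k}_\infty$, and $K\to\infty$ gives \eqref{gamma-lip}.

Since $\sum_k|x_k(P)-x_k(Q)|\le2\norm{P-Q}$, the property is $2$-Lipschitz. Since $P\mapsto W_r(x(P))$ is affine, \eqref{W-sign} implies \textbf{G1} and \textbf{G2}. We have $G(0)=0$ and $G(1/4)<1$. If $|G(r)|\ge1$, we thus find $W_r(x(P))=x_0(P)-G(r)\ne0$ on $\cP$. If $|G(r)|<1$, the value $r$ is attained by a $P$ with $x(P)=(G(r),0,0,\dots)$. This identifies the image.

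By Lemma \ref{unique}, $r$ is regular if and only if the linear part $z\mapsto x_0(z)+\sum_kf_k(r)x_k(z)$ is bounded on $F$. This holds if $\sup_kf_k(r)<\infty$. Conversely, the difference of the Dirac measures at $(k,1)$ and $(k,-1)$ lies in $F$, has norm one, and is mapped to $2f_k(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exceptional}]
After an increasing affine change of levels we may assume $N\subset(0,1/4)$. We choose decreasing open sets $U_j\subset(0,1/4)$ with intersection $N$ and $\sum_{j\ge1}j\lambda(U_j)<1/4$. For $i\in\mathbb Z$ we define
\[
 \phi_{j,i}(r):=\max\bigl\{0,\ 1-|\log d(r,\R\setminus U_j)-i|\bigr\},\qquad r\in U_j,
\]
and $\phi_{j,i}:=0$ outside $U_j$. These functions are Lipschitz. For fixed $j$ they sum to the indicator function of $U_j$, and at most two of them are non-zero at any point. Let $(f_k)$ enumerate the functions $j\phi_{j,i}$, and let $\delta_k:=2^{-k}/(1+\norm{f_k}_\infty+\norm{f_k'}_\infty)$. Then \eqref{conditions} holds, and $\sup_kf_k(r)=\infty$ if and only if $r$ lies in all $U_j$. Lemma \ref{construction} finishes the proof.
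\end{proof}

\begin{proof}[Proof of Proposition \ref{nolevel}]
We choose $\delta_k\in(0,2^{-k-1}]$ such that $4kt\le2^{-k}\omega(t)$ for all $t\le\delta_k/2$. With $e_k(y):=\cos(k\pi y)$ we define
\begin{equation}\label{cube}
 \cP:=\Bigl\{1+\sum_{k\ge1}x_ke_k:\ |x_k|\le\delta_k\Bigr\},\qquad\G\Bigl(1+\sum_{k\ge1}x_ke_k\Bigr):=\sum_{k\ge1}kx_k.
\end{equation}
If two of these densities have total variation distance $t$, then their $k$-th coefficients differ by at most $4\min\{t,\delta_k/2\}$. Hence their $\G$-values differ by at most $\sum_k2^{-k}\omega(t)=\omega(t)$. As $\G$ is affine, \textbf{G1} and \textbf{G2} follow, and $\G-r$ is a separator at level $r$. Its linear part maps $e_k$ to $k$, so no level is regular by Lemma \ref{unique}.
\end{proof}

\section{Proofs for Section \ref{sec:margin}}\label{sec:p2}

For $\delta\in(0,1]$ and $t\ge0$ we write
\[
 \ell_\delta(t):=\int_0^t\min\{1,\delta/s\}\,ds=
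 \begin{cases}t&\text{if }t\le\delta,\\ \delta\log(et/\delta)&\text{if }t\ge\delta.\end{cases}
\]
Since $\omega(t)/t$ is non-increasing, we have
\begin{equation}\label{omega-star}
 \omega^*(\delta)=\delta\log(e/\delta)\inf_{0<t\le1}\frac{\omega(t)}{\ell_\delta(t)}.
\end{equation}
In particular, $\omega^*(\delta)/\delta$ is non-increasing, because $\ell_\delta(t)$ is non-decreasing in $\delta$.

We begin by rewriting Proposition \ref{key} as a differential inequality for the margins.

\begin{lemma}\label{ode}
Let \textbf{B1}, \textbf{G1}, and \textbf{G3*} be satisfied, $x,y\in B$, and $R:=|\G(y)-\G(x)|>0$. For $s\in(0,R)$ let $d(s):=|a_r(x)|$, where $r$ is the level between $\G(x)$ and $\G(y)$ with $|r-\G(x)|=s$. Then there is an increasing $\tau:(0,R)\to(0,1)$ such that, almost everywhere,
\[
 0<d\le\tau\qquad\text{and}\qquad\tau'\ge\tau/d.
\]
\end{lemma}

\begin{proof}
We put $\tau(s):=\theta_{x,y}(\G(x)+s)$ if $\G(x)<\G(y)$, and $\tau(s):=1-\theta_{y,x}(\G(x)-s)$ otherwise. In both cases $a_r$ vanishes at $x+\tau(s)(y-x)$, so that $d=\tau\sigma$ with $\sigma:=|a_r(y)-a_r(x)|$. Now $0<\sigma\le1$ by \textbf{B1}, and $\tau'\sigma\ge1$ almost everywhere by Proposition \ref{key}.
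\end{proof}

\begin{proof}[Proof of Theorem \ref{margin-lip}]
In the situation of Lemma \ref{ode} we have $\tau'\ge\max\{1,\tau/\delta\}$, that is $(\ell_\delta\circ\tau)'\ge1$, almost everywhere on $\{d\le\delta\}$. The function $\ell_\delta\circ\tau$ is increasing with values in $[0,\ell_\delta(1)]$, and therefore
\[
 \lambda(\{d\le\delta\})\le\int_0^R(\ell_\delta\circ\tau)'\,d\lambda\le\ell_\delta(1)=\delta\log(e/\delta).
\]
It remains to let $\G(y)$ tend to $\sup I$, respectively $\inf I$.
\end{proof}

For general moduli we replace the derivative by a geometric subdivision of the segment.

\begin{proof}[Proof of Theorem \ref{margin-mod}]
We fix $t\in[\delta,1]$ and write
\[
 \Lambda:=et/\delta,\qquad N:=\frac{\log(e/\delta)}{\log\Lambda}=1+\frac{\log(1/t)}{\log\Lambda},\qquad\eta:=9\kappa t.
\]
It suffices to show $m_\G(\delta)\le(N+1)\omega(\eta)$, since the right-hand side is at most $18\kappa N\omega(t)$. As $\lambda(I)\le\omega(1)$, we may assume $\eta<1$. The only sign information used below is that $a_r<0$ on $\{\G<r\}$ and $a_r>0$ on $\{\G>r\}$. By symmetry it is thus enough to consider levels above $\G(x)$.

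Let $x,y\in B$ and $x_s:=x+s(y-x)$. Let $r$ be a level with $\G(x)+\omega(\eta)<r<\G(y)$ and $|a_r(x)|\le\delta$, and let $\tau\in(0,1)$ be given by $a_r(x_\tau)=0$. Then $\G(x_\tau)=r$, which implies $\tau>\eta>t$. Moreover, $a_r(x_s)=|a_r(x)|(s/\tau-1)$, and hence
\[
 |a_r(x_s)|\le et,\qquad0\le s\le\min\{1,\Lambda\tau\}.
\]
By \eqref{width} there is a $z\in B$ with $|a_r(z)|\ge1/(3\kappa)$, so that $\eta|a_r(z)|>et$. For all these $s$, the value of $a_r$ at $(1-\eta)x_s+\eta z$ therefore has the sign of $a_r(z)$, and this point is within distance $\eta$ of $x_s$. A positive sign would give $r\le\G(x)+\omega(\eta)$ by taking $s=0$, which we have excluded. The sign is thus negative, and $\G(x_s)\le r+\omega(\eta)$ for all these $s$.

We now choose the integer $j\ge0$ with $\Lambda^{-j-1}<\tau\le\Lambda^{-j}$ and take $s:=\Lambda^{-j}$. By monotonicity on the segment we obtain
\[
 r\in\bigl[\G(x_{\Lambda^{-j}})-\omega(\eta),\ \G(x_{\Lambda^{-j}})\bigr].
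\]
Since $\Lambda^{-j}>t$, at most $N$ values of $j$ occur. Together with $[\G(x),\G(x)+\omega(\eta)]$, at most $N+1$ intervals of length $\omega(\eta)$ thus cover all $r\in(\G(x),\G(y))$ with $|a_r(x)|\le\delta$. Letting $\G(y)\to\sup I$ gives the assertion.
\end{proof}

Let us now construct the extremal example. We identify $T$ with $\{(u,v):u,v\ge0,\ u+v\le1\}$. The total variation norm is then $\max\{|u|,|v|,|u+v|\}$, and the functional $\alpha u+\beta v$ has norm $\max\{\alpha,\beta,0\}-\min\{\alpha,\beta,0\}$. We define
\begin{equation}\label{extremal}
 \G_\delta(u,v):=
 \begin{cases}u&\text{if }u\le\delta,\\[1ex] \displaystyle\delta\log\frac{e(u+v)}{\delta+v}&\text{if }u\ge\delta.\end{cases}
\end{equation}

\begin{lemma}\label{triangle}
For $\delta\in(0,1]$, the functional $\G_\delta$ on $T$ satisfies \textbf{G1}, \textbf{G2}, \textbf{G3*}, and \textbf{G3} with the modulus $3\ell_\delta$. Its image is $[0,\delta\log(e/\delta)]$, and its normalized separators are
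\begin{equation}\label{extremal-sep}
 a_r(u,v)=w_ru-(1-w_r)v-\min\{r,\delta\},\qquad w_r:=\min\{1,e^{1-r/\delta}\}.
\end{equation}
\end{lemma}

\begin{proof}
The two formulas in \eqref{extremal} agree for $u=\delta$, and $\G_\delta>\delta$ for $u>\delta$. The minimum $0$ is attained exactly on the edge $u=0$, and the maximum $\delta\log(e/\delta)$ exactly at $(1,0)$. For $r\le\delta$ we have $a_r=u-r$, and for $r>\delta$ we have $a_r=e^{1-r/\delta}(u+v)-(\delta+v)$. In both cases $a_r$ has norm one and satisfies \eqref{sign}, which gives \textbf{G1} and \textbf{G2}. For $u>\delta$ the gradient of $\G_\delta$ is
\[
 \Bigl(\frac\delta{u+v},\ \frac\delta{u+v}-\frac\delta{\delta+v}\Bigr).
\]
Its norm is $\delta/(\delta+v)\le1$, and \textbf{G3*} follows. Finally,
\[
 \G_\delta(u,v)=\min\{u,\delta\}+\ell_\delta\bigl(\max\{u+v,\delta+v\}\bigr)-\ell_\delta(\delta+v),
\]
and each of the three terms has the modulus $\ell_\delta$, because $\ell_\delta$ is increasing and subadditive.
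\end{proof}

\begin{proof}[Proof of Theorem \ref{margin-lower}]
\emph{i).} We have $\G_\delta(0,0)=0$, and $|a_r(0,0)|\le\delta$ for all $r\in I$ by \eqref{extremal-sep}.

\emph{ii).} We multiply $\G_\delta$ by $\frac13\inf_{0<t\le1}\omega(t)/\ell_\delta(t)$. The result satisfies \textbf{G3}, and its image has length $\omega^*(\delta)/3$ by \eqref{omega-star}. The hyperplanes are unchanged.

\emph{iii).} We glue small copies of \eqref{extremal} together near the vertex $(1,0)$. Let
\[
 s_1:=1/2,\qquad\delta_k:=s_k^{k+1},\qquad s_{k+1}:=s_k\delta_k/4,
\]
and let $H_k(u,v):=(1-s_k+s_ku,\,s_kv)$. We use \eqref{extremal} for negative $u$ as well, and then \eqref{extremal-sep} remains valid for $r\le0$. Let $L_k$ be the chord $\{u=1-2s_k\}$ of $T$, and let $L_k'$ be the image under $H_k$ of the level set $\{\G_{\delta_k}=\ell_{\delta_k}(1/2)\}$. This level set joins $(1/2,0)$ and $(1-\delta_k,\delta_k)$, so we have $1-s_k/2\le u\le1-s_k\delta_k$ on $L_k'$. Hence $L_1,L_1',L_2,L_2',\dots$ are disjoint and cut $T\setminus\{(1,0)\}$, in this order, into convex quadrilaterals.

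Between $L_k$ and $L_k'$ we let $\G$ be a constant plus $s_k\G_{\delta_k}\circ H_k^{-1}$. Between $L_k'$ and $L_{k+1}$ we let $\G$ be a constant plus $\eta_ka/(a+b)$. Here $a$ and $b$ are the distances to the lines through these two chords, and $\eta_k>0$ is so small that this function is $1$-Lipschitz. This is possible since $a$ and $b$ are affine on the quadrilateral and have no common zero there. We choose the constants such that $\G$ is continuous. Then $\G$ is $1$-Lipschitz and extends continuously to $(1,0)$.

Consecutive quadrilaterals are mapped onto consecutive intervals. Hence the level set of every $r\in I$ is a chord through the interior of $T$, with $\G<r$ on one side and $\G>r$ on the other, while the extreme level sets are $L_1$ and $\{(1,0)\}$. This gives \textbf{G1} and \textbf{G2}. Applying \eqref{extremal-sep} at the point $H_k(0,0)$ yields
\[
 m_\G(s_k\delta_k)\ge s_k\ell_{\delta_k}(1/2)\ge s_k\delta_k\log\frac1{\delta_k}=\frac{k+1}{k+2}\,s_k\delta_k\log\frac1{s_k\delta_k}.
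\]
Together with Theorem \ref{margin-lip} this proves the assertion.
\end{proof}

\section{Proofs for Section \ref{sec:score}}\label{sec:p3}

We first carry out Osband's principle for an arbitrary model.

\begin{lemma}\label{osband}
Let $\G$ be a bounded property on a model $\cP$ that satisfies \textbf{G1} and $\lambda(I\setminus\Ireg)=0$. Then there is a bounded measurable $V:I\times\Omega\to\R$ with $|V(r,y)-V(r,y')|\le1$ for all $r,y,y'$ such that, for every $P\in\cP$, we have $\E_PV(r,\cdot)=a_r(P)$ for almost all $r$. The scoring function $S(r,y):=-\int_{\inf I}^rV(t,y)\,dt$ is normalized and strictly consistent, and
\begin{equation}\label{excess}
 \bar S(r,P)-\bar S(\G(P),P)=\Bigl|\int_{\G(P)}^r|a_t(P)|\,dt\Bigr|,\qquad r\in\overline I,\ P\in\cP.
\end{equation}
\end{lemma}

\begin{proof}
We set $a_r:=0$ for $r\notin\Ireg$ and denote the linear part of $a_r$ by $a_r^0$. Consider the subspace of $L_1(I\times\Omega,\lambda\otimes\mu)$ formed by the finite sums $\zeta=\sum_i\boldsymbol1_{A_i}\otimes z_i$ with disjoint Borel sets $A_i\subset I$ and $z_i\in F$. By Lemma \ref{measurable} the integrals in
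\[
 \Bigl|\sum_i\int_{A_i}a_r^0(z_i)\,dr\Bigr|\le\frac12\sum_i\lambda(A_i)\norm{z_i}_1=\frac12\norm\zeta_1
\]
exist, and the sum on the left defines a linear functional of $\zeta$ of norm at most $1/2$. By the Hahn-Banach theorem it is represented by a measurable $U:I\times\Omega\to[-1/2,1/2]$. For each $z\in F$ we thus have $\int U(r,\cdot)z\,d\mu=a_r^0(z)$ for almost all $r$. We fix a $P_0\in\cP$ and put
\[
 V(r,y):=U(r,y)-\E_{P_0}U(r,\cdot)+a_r(P_0).
\]
This function has the stated properties, since $|a_r(P_0)|\le1$. Fubini's theorem and the signs of $a_t(P)$ give \eqref{excess}. As $a_t(P)\ne0$ for almost all $t$, strict consistency follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{calibration}]
By Theorem \ref{exist} we can use the scoring function of Lemma \ref{osband}. Let $r=\G(Q)$ with $Q\in\cP$, and let $\e:=|r-\G(P)|=\delta\log(e/\delta)>0$. With the notation of Lemma \ref{ode} for $x=P$ and $y=Q$, the excess score equals $\int_0^\e d(s)\,ds$. We define $\Phi$ by $\Phi(0):=0$ and
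\[
 \Phi'(t):=\begin{cases}2\delta-t&\text{if }t\le\delta,\\ \delta^2/t&\text{if }t\ge\delta.\end{cases}
\]
Then $t\Phi'(t)=\max_{0\le s\le t}s(2\delta-s)$ and $\Phi(1)=\delta\e+\delta^2/2$. Lemma \ref{ode} gives, almost everywhere,
\[
 (\Phi\circ\tau)'\ge\frac{\tau\,\Phi'(\tau)}d\ge2\delta-d.
\]
Since $\Phi\circ\tau$ is increasing, integration yields $\int_0^\e d(s)\,ds\ge2\delta\e-\Phi(1)=\psi(\e)$.

For the converse let $\e=\delta\log(e/\delta)$, and let $S$ be normalized and strictly consistent for $\G_\delta$. The three functions $S(\cdot,y)$ are Lipschitz. For almost all $r\in I$, the derivative $\partial_r\bar S(r,\cdot)$ therefore exists and is an affine functional of norm at most one. By consistency it vanishes on $\{\G_\delta=r\}$, which is a non-degenerate segment of the line $\{a_r=0\}$. Hence it is a multiple of $a_r$ with a factor in $[-1,1]$. For $P=(0,0)$, formula \eqref{extremal-sep} now gives
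\[
 \bar S(\e,P)-\bar S(0,P)\le\int_0^\e\min\{r,\delta\}\,dr=\psi(\e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{elicit}]
\emph{ii)} $\Rightarrow$ \emph{i).} This follows from Theorem \ref{calibration} after rescaling $\G$.

\emph{i)} $\Rightarrow$ \emph{ii).} If \emph{ii)} fails, then $\omega(t)/t\to\infty$ for $t\to0$ by concavity. We show that the property \eqref{cube} is not elicitable, by an argument in the spirit of \cite{Savage}. Assume that $S$ is strictly consistent. Since $\cP$ contains the uniform distribution,
\[
 D_{r,s}(h):=\int_0^1\bigl(S(r,y)-S(s,y)\bigr)h(y)\,dy
\]
is a bounded linear functional on $L_\infty$ for $0\le r<s\le b:=\delta_1/2$. We fix $k\ge2$ and put $z:=e_k-ke_1$ and $\eta:=\min\{\delta_k,b/k\}$. For $r\in[0,b]$ the densities $1+re_1\pm\eta z$ lie in $\{\G=r\}$, and thus
\[
 D_{r,s}(1+re_1\pm\eta z)<0<D_{r,s}(1+se_1\mp\eta z).
\]
Subtracting gives $2\eta|D_{r,s}(z)|<(s-r)D_{r,s}(e_1)$. In particular, $D_{0,b}(e_1)>0$. Summing over the partition of $[0,b]$ into $N$ equal parts, we obtain $2\eta|D_{0,b}(z)|\le(b/N)D_{0,b}(e_1)$ for all $N$. Consequently, $D_{0,b}(e_k)=kD_{0,b}(e_1)$ for all $k$, which contradicts the boundedness of $D_{0,b}$.
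\end{proof}

\begin{proof}[Proof of Theorem \ref{erm-upper}]
We use $V$ and $S$ from Lemma \ref{osband}, which applies by Theorem \ref{exist}, together with a standard peeling argument. Let $\delta:=n^{-1/2}$, and let $M:=\delta\log(e/\delta)$ in the first case and $M:=18\kappa\omega^*(\delta)$ in the second. The bounds of Theorems \ref{margin-lip} and \ref{margin-mod} are non-increasing after division by $\delta$, and $m_\G$ is constant on $[1,\infty)$. Hence $m_\G(\delta')\le M\delta'/\delta$ for all $\delta'\ge\delta$. For $R\ge2M$ and $\delta':=\delta R/(2M)$ we find $m_\G(\delta')\le R/2$. By \eqref{excess}, the excess score at distance $R$ from $\G(P)$ is thus at least $\delta'R/2=\delta R^2/(4M)$.

Let $\xi(s):=(\E_{P_n}-\E_P)V(\G(P)+s,\cdot)$ if $\G(P)+s\in I$, and $\xi(s):=0$ otherwise. Then $\E\xi(s)^2\le\delta^2/4$. Suppose that $R:=\hat r_n-\G(P)\in[2^jM,2^{j+1}M]$ for some $j\ge1$. From $\bar S(\hat r_n,P_n)\le\bar S(\G(P),P_n)$ we obtain $\int_0^R|\xi|\,d\lambda\ge\delta R^2/(4M)$, and hence
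\[
 \frac1{2^{j+1}M}\int_0^{2^{j+1}M}|\xi|\,d\lambda\ge2^{j-3}\delta.
\]
By the inequalities of Jensen and Markov this has probability at most $16\cdot4^{-j}$. Minimizers below $\G(P)$ are treated in the same way, and therefore
\[
 \E|\hat r_n-\G(P)|\le2M+2\sum_{j\ge1}2^{j+1}M\cdot16\cdot4^{-j}=66M.\qedhere
\]
\end{proof}

For the lower bounds we must exclude minimizers without differentiating $S$. This is done by the following version of a mixing argument of Nau \cite{Nau}.

\begin{lemma}\label{not-min}
Let $Q$ be an empirical measure, $P^r\in\cP$, and $r:=\G(P^r)$. Assume that, for some $\eta\in(0,1)$, the measure $P':=(1-\eta)P^r+\eta Q$ lies in $\cP$ and satisfies $\G(P')\ne r$. Then $r$ does not minimize $\bar S(\cdot,Q)$ for any strictly consistent $S$.
\end{lemma}

\begin{proof}
The affine map $D:=\bar S(r,\cdot)-\bar S(\G(P'),\cdot)$ satisfies $D(P^r)<0<D(P')$. Hence $\eta D(Q)=D(P')-(1-\eta)D(P^r)>0$.
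\end{proof}

In the remaining two proofs we write $\beta:=1/50$.

\begin{proof}[Proof of Theorem \ref{erm-lower}]
Let $\delta_k:=e^{-2k}$, $r_k:=\sum_{j>k}2j\delta_j$, and $J_k:=(r_k,r_k+2k\delta_k)$. For $k\ge3$ these intervals are disjoint subsets of $(0,1/4)$. We put $f_1:=f_2:=0$ and
\[
 f_k(r):=\exp\bigl(d(r,\R\setminus J_k)/\delta_k\bigr)-1,\qquad k\ge3.
\]
Then $\int f_k\,d\lambda\le2e^{-k}$ and $\delta_k\norm{f_k}_\infty\le e^{-k}$, and $\delta_k|f_k'|=1+f_k=g$ almost everywhere on $J_k$. Thus \eqref{conditions} holds. We prove both assertions for the $2$-Lipschitz property $\G$ of Lemma \ref{construction}. The theorem then follows for $\G/2$.

\emph{i).} Let $k$ be the smallest integer with $\delta_k\le\beta n^{-1/2}$. Then
\begin{equation}\label{length}
 k\delta_k\ge\frac\beta{4e^2}\,n^{-1/2}\log n.
\end{equation}
Let $P$ have mass $1/4$ at each of the points $(k,\pm1)$ and mass $1/4\pm G(r_k)/2$ at $(0,\pm1)$. For large $n$ we have $k\ge3$ and $G(r_k)<1/2$, so that $P\in\cP$ and $\G(P)=r_k$. We write $\hat x:=x(P_n)$. Almost surely, only $\hat x_0$ and $\hat x_k$ can be non-zero. Since $G(r_k)\to0$, Lindeberg's central limit theorem shows that $\sqrt n(\hat x_0-G(r_k),\hat x_k)$ converges in law to a pair $(Z_1,Z_2)$ of independent centered Gaussians of variance $1/2$. The probability of the event
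\[
 \hat x_0>G(r_k),\qquad\hat x_k>2\beta n^{-1/2}
\]
therefore tends to $\frac12\Pr(Z_2>2\beta)>1/5$.

Assume that this event occurs. For $r\le r_k$ we have $W_r(\hat x)=\hat x_0-G(r)>0$. For $r\in[r_k,r_k+k\delta_k]$ we have $G(r)-G(r_k)=2\delta_kf_k(r)$, and hence
\[
 W_r(\hat x)=\hat x_0-G(r_k)+f_k(r)(\hat x_k-2\delta_k)>0.
\]
Now let $r\in I$ with $r\le r_k+k\delta_k$, and choose $P^r\in\cP$ with $x(P^r)=(G(r),0,0,\dots)$. For small $\eta>0$ the measure $P':=(1-\eta)P^r+\eta P_n$ lies in $\cP$, and $W_r(x(P'))=\eta W_r(\hat x)>0$. Thus $\G(P')>r$ by \eqref{W-sign}, and Lemma \ref{not-min} shows that $r$ is not a minimizer for any strictly consistent $S$. In view of \eqref{length} this proves \emph{i)}.

\emph{ii).} Let $\tilde x\in X$ be obtained from $x(P_n)$ by clipping the $k$-th coordinate to $[-\delta_k,\delta_k]$ for all $k\ge1$, and let $\tilde r_n:=\gamma(\tilde x)$. For $P\in\cP$, clipping does not increase the error in any coordinate. By \eqref{gamma-lip} we obtain
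\[
 \E|\tilde r_n-\G(P)|^2\le\sum_{k\ge0}\E|x_k(P_n)-x_k(P)|^2\le\frac1n\sum_{k\ge0}P\bigl(\{k\}\times\{-1,1\}\bigr)=\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{erm-three}]
We use the coordinates $u:=2P(\{1\})-1/3$ and $v:=2P(\{2\})-1/3$. They map $T_0$ onto $T$ and double distances. Since $\omega(2t)\le2\omega(t)$, every functional on $T$ with modulus $\omega$ yields, after division by $2$, a property on $T_0$ with modulus $\omega$. Let $(\hat u,\hat v)$ be the coordinates of $P_n$, and consider the event
\begin{equation}\label{event}
 \hat u-u>\beta n^{-1/2},\qquad\hat v-v<-\beta n^{-1/2}.
\end{equation}
Along any convergent sequence of distributions in $T_0$, the vector $\sqrt n(\hat u-u,v-\hat v)$ has a centered Gaussian limit with positive correlation and variances at least $5/9$. This limit gives mass at least $1/4$ to the positive quadrant, and its marginal densities are bounded by $1$. The probability of \eqref{event} thus has a limit of at least $1/4-2\beta>1/5$. By compactness of $T_0$ there is an $n_0$ such that \eqref{event} has probability at least $1/5$ for all $n\ge n_0$ and $P\in T_0$.

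For the functionals of Theorem \ref{margin-lower}, every level set with $r\in I$ contains an interior point of $T$. Taking this point as $P^r$ in Lemma \ref{not-min}, we see that
\begin{equation}\label{criterion}
 \text{no $r\in I$ with $a_r(\hat u,\hat v)>0$ minimizes $\bar S(\cdot,P_n)$}
\end{equation}
for any strictly consistent $S$.

\emph{i).} Let $\delta:=\beta n^{-1/2}$. We use the multiple of $\G_\delta$ from Theorem \ref{margin-lower} \emph{ii)} and the distribution $P$ with coordinates $(0,0)$. The resulting property on $T_0$ has the image $[0,\omega^*(\delta)/6]$, and $\G(P)=0$. On the event \eqref{event}, formula \eqref{extremal-sep} shows that all separators are positive at $(\hat u,\hat v)$, so no $r\in I$ is a minimizer. Since $\hat u>0$, Lemma \ref{not-min} applied to the point $(0,1/2)$ excludes $r=0$ as well. The only possible minimizer is thus $\omega^*(\delta)/6$. This is at least $\beta\omega^*(n^{-1/2})/6$, because $\omega^*(\delta)/\delta$ is non-increasing.

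\emph{ii).} We use the functional and the notation from the proof of Theorem \ref{margin-lower} \emph{iii)}. For large $k$, let $n:=\lfloor(\beta/(s_k\delta_k))^2\rfloor$, and let $P$ have the coordinates $H_k(0,0)$. On the event \eqref{event}, the first coordinate of $H_k^{-1}(\hat u,\hat v)$ exceeds $\delta_k$ and the second is below $-\delta_k$. By \eqref{extremal-sep} and \eqref{criterion}, none of the levels between $L_k$ and $L_k'$ is a minimizer. Before the division by $2$, these levels extend by $s_k$ below and by $s_k\ell_{\delta_k}(1/2)\le s_k$ above the value at $P$. Hence there is no minimizer within distance $s_k\ell_{\delta_k}(1/2)/2$ of $\G(P)$. For $k\to\infty$ this distance is asymptotic to $\frac\beta4n^{-1/2}\log n$, and thus to $\frac\beta2\omega^*(n^{-1/2})$. Both parts therefore hold with $c=\beta/6$.
\end{proof}

{\small
\begin{thebibliography}{15}

\bibitem{DeVe}
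C.~A. De Bernardi and L.~Vesel\'y.
\newblock Extending quasiconvex functions from uniformly convex sets.
\newblock arXiv:2603.05206, 2026.

\bibitem{DoLi}
D.~L. Donoho and R.~C. Liu.
\newblock Geometrizing rates of convergence, {II}.
\newblock {\em Ann. Statist.}, 19:633--667, 1991.

\bibitem{Fieller}
E.~C. Fieller.
\newblock Some problems in interval estimation.
\newblock {\em J. Roy. Statist. Soc. Ser. B}, 16:175--185, 1954.

\bibitem{FiZi}
T.~Fissler and J.~F. Ziegel.
\newblock Order-sensitivity and equivariance of scoring functions.
\newblock {\em Electron. J. Stat.}, 13:1166--1211, 2019. arXiv:1711.09628.

\bibitem{Gneiting}
T.~Gneiting.
\newblock Making and evaluating point forecasts.
\newblock {\em J. Amer. Statist. Assoc.}, 106:746--762, 2011.

\bibitem{JuNe}
A.~Juditsky and A.~Nemirovski.
\newblock Near-optimal recovery of linear and $N$-convex functions on unions of convex sets.
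\newblock arXiv:1804.00355, 2018.

\bibitem{LPS}
N.~Lambert, D.~Pennock, and Y.~Shoham.
\newblock Eliciting properties of probability distributions.
\newblock In {\em Proceedings of the ACM Conference on Electronic Commerce}, pages 129--138, 2008.

\bibitem{Lambert}
N.~S. Lambert.
\newblock Elicitation and evaluation of statistical forecasts.
\newblock Technical report, Stanford Graduate School of Business, 2013.

\bibitem{Nau}
R.~F. Nau.
\newblock Should scoring rules be `effective'?
\newblock {\em Management Sci.}, 31:527--535, 1985.

\bibitem{Osband}
K.~H. Osband.
\newblock {\em Providing Incentives for Better Cost Forecasting}.
\newblock PhD thesis, University of California, Berkeley, 1985.

\bibitem{Phelps}
R.~R. Phelps.
\newblock {\em Lectures on {C}hoquet's Theorem}.
\newblock Springer, Berlin, second edition, 2001.

\bibitem{Savage}
L.~J. Savage.
\newblock Elicitation of personal probabilities and expectations.
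\newblock {\em J. Amer. Statist. Assoc.}, 66:783--801, 1971.

\bibitem{St07}
I.~Steinwart.
\newblock How to compare different loss functions and their risks.
\newblock {\em Constr. Approx.}, 26:225--287, 2007.

\bibitem{St15}
I.~Steinwart.
\newblock Representation of quasi-monotone functionals by families of separating hyperplanes.
\newblock arXiv:1508.05249, 2015.

\bibitem{SPWZ}
I.~Steinwart, C.~Pasin, R.~Williamson, and S.~Zhang.
\newblock Elicitation and identification of properties.
\newblock In {\em Proceedings of the 27th Conference on Learning Theory}, pages 482--526, 2014.

\end{thebibliography}
}

\end{document}
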